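# A unified accelerated multiplicative update rule for the convex subproblems of nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplicative update rules for nonnegative matrix factorization exist for many error functions, but they can converge slowly. This paper gives one deterministic rule of multiplicative type for all error functions that are sums of convex functions of the fitted entries, smooth or not. Suppose that one factor is fixed, the other is bounded below by a positive constant, and an upper bound on an optimal solution is known. After $\tilde O(1/\sigma)$ iterations, the excess error is at most a prescribed tolerance plus the second difference of the error under rescaling of that solution by $1\pm\sigma$. The dimension, the ranges of the variables and losses, and the tolerance affect the iteration count only through logarithms. The resulting rate after $t$ iterations is $\tilde O(t^{-2})$ for all $\alpha$-divergences and convex $\beta$-divergences, and $\tilde O(t^{-p})$ for the $p$-th power error with $1\le p\le2$. These exponents are optimal among deterministic local rules. Alternating between the factors gives an iteration bound for finding a pair that is nearly optimal in each factor separately.

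**Keywords** Nonnegative matrix factorization · Multiplicative update rule · Acceleration · Convergence rate

**Mathematics Subject Classification** 90C25 · 90C30 · 68W40 · 15A23

## 1 Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative matrix $X$ by a product $WH$ of two nonnegative matrices. The appropriate measure of error depends on the data. Euclidean distance suits Gaussian noise, I-divergence suits counts, and the absolute error is used against outliers. The problem is NP-hard already for Euclidean distance [20], and most algorithms improve one factor at a time.

The best known of these algorithms are the multiplicative update rules of Lee and Seung [14]. Yang and Oja [23] derived such rules for a large family of error functions. Gillis and Glineur [11] proposed keeping every variable above a positive constant $\epsilon$. Takahashi, Katayama, Seki and Takeuchi [19] then gave a general condition under which the modified iterates are bounded and have only stationary limit points.

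Their analysis gives no rate. They point out that multiplicative rules are considered slow, that faster algorithms have been developed for Euclidean distance, and that a main advantage of the rules is the variety of error functions they handle. They close by asking for a way to decide convergence from the error function alone. These remarks suggest a quantitative question. Can a single rule be both general and fast, and can its speed be read off from the error function?

In this paper, we answer this question for all entrywise convex error functions when one factor is fixed. Let $H^*$ minimize the error $D(W,\cdot)$ subject to the lower bound $\epsilon$, and suppose that an upper bound on its entries is known. For any $\sigma\in(0,1/2]$ and $\delta>0$, our rule finds in $\tilde O(1/\sigma)$ iterations a matrix $H$ with

$$D(W,H)-D(W,H^*)\le D(W,(1+\sigma)H^*)+D(W,(1-\sigma)H^*)-2D(W,H^*)+\delta. \tag{1}$$

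Here $\tilde O$ hides logarithmic factors, which Theorem 1 specifies. Thus the rate is controlled by the behavior of the error along a single ray. No condition number, smoothness or strong convexity is required. An iteration uses three matrix products, as does the classical rule for $\beta$-divergence.

The rule multiplies by exponential factors and keeps the lower bound of Gillis and Glineur. Unlike the classical rules, it uses past iterations, returns an average, and need not decrease the error at every step. Its constants are large, and we make no claim about its practical performance.

The paper proceeds as follows. Section 2 states the problem and builds a piecewise linear model of the error. Section 3 presents the rule and proves (1). Section 4 derives explicit rates and treats both factors. Section 5 proves lower bounds for local rules and for the classical rules. Section 6 concludes.

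## 2 NMF and Multiplicative Update Rules

### 2.1 NMF Optimization Problem

Given $X\in\mathbb R_+^{m\times n}$, a rank $r$ and $\epsilon>0$, we consider the modified problem of [11, 19]:

$$\text{minimize } D(W,H)=\sum_{ij}\varphi_{ij}((WH)_{ij})\quad\text{subject to } W\ge\epsilon\mathbf 1_{m\times r},\ H\ge\epsilon\mathbf 1_{r\times n}. \tag{2}$$

The loss $\varphi_{ij}(u)$ measures the discrepancy between $X_{ij}$ and $u$. When $W$ is fixed, each column of $H$ solves a problem of the form

$$\text{minimize } F(h)=\sum_{i=1}^m\varphi_i((Wh)_i)\quad\text{subject to } h\ge\epsilon\mathbf 1. \tag{3}$$

In (3) we allow any $W\in\mathbb R_+^{m\times r}$ without zero rows or columns. The problem for the whole of $H$ is then also an instance of (3), with a block diagonal matrix, and so is the problem for the other factor. We denote the optimal value of (3) by $F^*$.

Dividing a row of $W$ by its sum and rescaling the argument of its loss leaves $F$ unchanged. In Sections 2.3 and 3 we therefore assume $W\mathbf 1=\mathbf 1$. Inequalities, quotients and elementary functions of vectors are componentwise, and $x_+=\max(x,0)$.

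### 2.2 Multiplicative Update Rules

A classical rule is built from an auxiliary function, that is, a function satisfying $Q(h\mid\tilde h)\ge F(h)$ and $Q(h\mid h)=F(h)$. In the construction of Yang and Oja, $Q(\cdot\mid\tilde h)$ is a sum of strictly convex functions of single variables. The modified rule replaces $\tilde h$ by the minimizer of $Q(\cdot\mid\tilde h)$ over $h\ge\epsilon\mathbf 1$. For Euclidean distance and a data vector $x$, this is

$$h\leftarrow\max\left(\epsilon,\ h\odot\frac{W^Tx}{W^TWh}\right).$$

### 2.3 A Piecewise Linear Model of the Error Function

Our rule works with an interpolant of the error. Suppose that each $\varphi_i$ is convex on $(0,\infty)$. Fix $U\ge\epsilon$ and $\sigma\in(0,1/2]$, and put $s=\sigma/3$. Let

$$b_j=\tfrac{\epsilon}{2}(1+s)^j,\qquad j=0,\dots,P,$$

where $P$ is the least integer with $b_P\ge2U$. Let $\hat\varphi_i$ interpolate $\varphi_i$ linearly between these points, with the first and last pieces extended to all of $\mathbb R$. Then $\hat\varphi_i(u)$ is an affine function plus $\sum_{j=1}^{P-1}\pi_{ij}(u-b_j)_+$, where $\pi_{ij}\ge0$.

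We group the breakpoints by powers of two. Let $J$ be the set of pairs $a=(i,q)$ with $1\le i\le m$ and $0\le q\le\lfloor\log_2(4U/\epsilon)\rfloor$. Put $\epsilon_q=2^{q-1}\epsilon$. Let $A_a\in\mathbb R_+^r$ be the $i$-th row of $W$ divided by $\epsilon_q$, and let

$$f_a(v)=\sum_{\substack{1\le j<P\\ \epsilon_q\le b_j<2\epsilon_q}}\pi_{ij}(\epsilon_qv-b_j)_+.$$

Then, for some $c\in\mathbb R^r$,

$$\hat F(h):=\sum_i\hat\varphi_i((Wh)_i)=\text{constant}+\langle c,h\rangle+\sum_{a\in J}f_a(\langle A_a,h\rangle). \tag{4}$$

Each $f_a$ vanishes on $(-\infty,1]$ and has its breakpoints in $[1,2]$. Let $\mu_a$ be its largest slope. The conjugate $f_a^*(y)=\sup_v(yv-f_a(v))$ is finite exactly on $[0,\mu_a]$. On that interval it is piecewise linear with slopes in $[1,2]$, and $f_a^*(0)=0$.

Let $V_i$ be the maximum minus the minimum of $\varphi_i$ on $[\epsilon/4,4U]$, and put $V=\sum_iV_i$. Since $b_P\le3U$, convexity places the slopes of $\hat\varphi_i$ in $[-4V_i/\epsilon,\,V_i/U]$. Since $\epsilon_q\le2U$, we obtain

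$$\mu:=\sum_a\mu_a\le10UV/\epsilon. \tag{5}$$

## 3 Convergence Rate of the Accelerated Multiplicative Update Rule

### 3.1 Problem Setting and Main Result

We make two assumptions about (3).

**Assumption 1** Each $\varphi_i:(0,\infty)\to\mathbb R$ is convex.

**Assumption 2** A number $U\ge\epsilon$ is given such that (3) has an optimal solution in $\mathcal B=[\epsilon,U]^r$.

**Definition 1 (Rescaled Error)** For $0<\sigma<1$ and $h>0$, let

$$F_\sigma(h)=\tfrac12\big(F((1+\sigma)h)+F((1-\sigma)h)\big).$$

The point $(1-\sigma)h$ need not be feasible. We define $\hat F_s$ in the same way.

**Theorem 1** Suppose that Assumptions 1 and 2 hold. Let $\sigma\in(0,1/2]$, $\delta>0$ and

$$\Lambda=\ln\left(\frac{2mU}{\epsilon}\Big(1+\frac V\delta\Big)\right).$$

Algorithm 1 below performs $O(\Lambda^4/\sigma)$ iterations and returns $\bar h\in\mathcal B$ such that

$$F(\bar h)-F^*\le2\min_{h^\circ\in\mathcal B}\big(F_\sigma(h^\circ)-F^*\big)+\delta. \tag{6}$$

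An iteration needs one product with $W$, two products with $W^T$, and $O(r+m\Lambda\log(1/\sigma))$ other operations, counting $\exp$ and $\ln$ as single operations. Each $\varphi_i$ is evaluated at $O(\Lambda/\sigma)$ points in total. All implied constants are absolute.

Taking $h^\circ$ to be an optimal solution gives (1).

We now describe the algorithm. Put $\theta=\delta\epsilon/(8|J|U)$, and let $L$ be the least integer with

$$L\ge\max\{1,\ \ln(U/\epsilon),\ \ln(1+\mu/\theta)\}.$$

By (5), $L=O(\Lambda)$. The proof of (6) is also valid for any larger integer $L$. Set

$$C=120L,\qquad \eta=\frac1{24CL},\qquad T=\Big\lceil\frac{48L}{\eta s}\Big\rceil,\qquad \lambda=\frac{2L}{\eta T}.$$

These choices give

$$\eta\le\frac1{2880},\qquad\lambda\le\frac s{24},\qquad\frac{CL}T\le\frac s{1152}. \tag{7}$$

The algorithm runs in phases. A phase starts with an estimate $y_a\in[0,\mu_a]$ of the slope of each $f_a$. It maintains an upward and a downward correction to each estimate, indexed by the pairs $(a,\kappa)$ with $\kappa\in\{+1,-1\}$.

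For such a pair, put $\nu=\mu_a-y_a$ if $\kappa=+1$ and $\nu=y_a$ if $\kappa=-1$. Define

$$\psi(z)=f_a^*(y_a+\kappa z)-f_a^*(y_a)\quad(0\le z\le\nu),$$

and $\psi(z)=+\infty$ otherwise. Starting from $z_0=0$ and $M_0=\theta$, the pair responds to an input $u_t$ with the solution $z_t\in[0,\nu]$ of

$$\xi_t:=\ln\frac{(z_t+\theta)M_t}{(z_{t-1}+\theta)M_{t-1}}\in\eta\big(\kappa u_t+\lambda-\partial\psi(z_t)\big),\qquad M_t=\max(M_{t-1},z_t+\theta). \tag{8}$$

The quantity $\xi_t$ is a continuous, strictly increasing function of $z_t$. Hence (8) is the optimality condition of a continuous, strictly convex function on $[0,\nu]$, and it has exactly one solution. We omit the index $(a,\kappa)$ from $\nu,\psi,u_t,z_t,M_t,\xi_t$, also inside sums over pairs.

**Algorithm 1** Accelerated Multiplicative Update Algorithm

1. Construct (4) and set $y_a=0$ for all $a\in J$.
2. Set $g_0=c+\sum_ay_aA_a$. Set $z_0=0$ and $M_0=\theta$ for every pair.
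3. For $t=1,\dots,T$, perform the following iteration. First compute
$$d_t=C\Big(|g_0|+\sum_{a,\kappa}M_{t-1}A_a\Big),\qquad G_t=g_{t-1}+\sum_{t'=1}^{t-1}g_{t'},$$
$$h_t=\min\Big(U,\ \max\big(\epsilon,\ \epsilon\exp(-G_t/d_t)\big)\Big). \tag{9}$$
Then solve (8) for every pair with $u_t=\langle A_a,h_t\rangle$, and set $g_t=g_0+\sum_{a,\kappa}\kappa z_tA_a$.
4. Let $\bar h$ and $\bar z^{a,\kappa}$ be the averages of $h_t$ and $z_t$ over $t=1,\dots,T$. Replace $y_a$ by $y_a+\bar z^{a,+1}-\bar z^{a,-1}$, which again lies in $[0,\mu_a]$.
5. If $L$ phases have been completed, return $\bar h$. Otherwise go to Step 2.

Every entry of $d_t$ is positive because $W$ has no zero column. When $d_{t+1}=d_t$, the unclipped vector in (9) is multiplied by $\exp(-(2g_t-g_{t-1})/d_t)$.

The running maximum $M_t$ has two roles. It sets the step sizes in (9), and it slows $z_t$ whenever $z_t$ reaches a new record. In the proof, the second effect pays for the cost of changing the step sizes.

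### 3.2 Relation to Existing Work

The theorem of Takahashi et al. [19] treats both factors and includes nonconvex losses, but it is qualitative. For I-divergence with one factor fixed, the classical rule has a rate of order $(\ln r)/t$ for normalized data [25]; see also [5]. Lesens, Cohen and Uçar [15] show that its auxiliary function cannot be tightened among separable majorants.

Bregman gradient methods give the rate $O(1/t)$ under relative smoothness [2], and this cannot be improved in the corresponding oracle model [9]. The accelerated variants in [12] reach $O(t^{-2})$ under an additional scaling condition, or certify it after the run. Universal gradient methods [17] adapt to Hölder smoothness, with bounds that depend on norms of the matrix and of the solution. Theorem 1 uses the nonnegativity of $W$ and the separability of the error in place of such conditions.

The closest earlier results also exploit nonnegativity, for particular losses.

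- Diakonikolas et al. [8] solve nonnegative least squares with nonnegative data to relative accuracy $\tau$ in $O(\log r+\tau^{-1/2})$ passes, by a randomized coordinate method. For that loss their logarithmic factors are smaller than ours.
- Fair packing and covering objectives are treated in [7].
- Pure packing and covering linear programs can be solved to accuracy $\sigma$ in $\tilde O(1/\sigma)$ passes by randomized coordinate methods [1, 21].
- For mixed packing and covering, [24] gives $\tilde O(\sigma^{-2})$ passes and [16] gives $\tilde O(\sigma^{-3})$ parallel iterations. The method of [3] has order $1/\sigma$ but depends on the width of the program.

Several ingredients of our proof are known. Rule (9) is an instance of optimistic regularized learning [18], with increasing coordinatewise weights as in [10], and Lemma 4 follows the standard analysis. Pairing an optimistic step with an implicit dual step is the mechanism of [4, 22]. Retaining a gain proportional to a running maximum is related to the insurance strategies of Dawid et al. [6]. We add the response (8), the bound on its inputs in Lemma 3, and the re-centering argument of Lemmas 6 and 7, which produces a second difference without assuming smoothness.

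### 3.3 Proof of Theorem 1

We first compare the model with the error function. We then analyze one phase, and finally show that the phases contract.

**Lemma 1** On $\mathcal B$ we have $F\le\hat F$ and $\hat F_s\le F_\sigma$. Moreover, $\hat F$ attains a minimum $\hat F^*\ge F^*$ on $\{h\ge\epsilon\mathbf 1\}$.

*Proof* For $h\in\mathcal B$, every entry $u$ of $Wh$ lies in $[\epsilon,U]$. A convex function lies below its chords, so $F\le\hat F$ on $\mathcal B$.

The average of the two values $\hat\varphi_i((1\pm s)u)$ is a convex combination of values of $\varphi_i$ at grid points. These points have barycenter $u$ and lie in

$$\big[\tfrac{1-s}{1+s}u,\ (1+s)^2u\big]\subset[(1-\sigma)u,(1+\sigma)u].$$

Bounding $\varphi_i$ by its chord over the larger interval gives $\hat F_s\le F_\sigma$.

Let $h^*\in\mathcal B$ be optimal for (3), and put $u^*=Wh^*$. There are subgradients $v_i\in\partial\varphi_i(u_i^*)$ such that $\sum_iv_i((Wh)_i-u_i^*)\ge0$ for all $h\ge\epsilon\mathbf 1$. The inequality

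$$\hat\varphi_i(u)\ge\varphi_i(u_i^*)+v_i(u-u_i^*)$$

holds on $[b_0,b_P]$. It also holds beyond $b_P$, because $b_{P-1}>U$ makes the last slope at least $v_i$. Hence $\hat F\ge F^*$ on the feasible set. A convex piecewise linear function that is bounded below on a polyhedron attains its minimum there. □

In Lemmas 2–7 we fix a phase and a point $h^\circ\in\mathcal B$, and write $u_a^\circ=\langle A_a,h^\circ\rangle$. Note that $u_a^\circ\le2U/\epsilon$.

**Lemma 2** We have $h_1\le\epsilon e^{1/C}\mathbf 1$ and $h_{t+1}\le e^{3/C}h_t$.

*Proof* Write (9) as $h_t=\min(U,\epsilon\exp((-G_t)_+/d_t))$. The first claim follows from $|G_1|=|g_0|\le d_1/C$. Next, $G_{t+1}-G_t=2g_t-g_{t-1}$, and both $|g_t|$ and $|g_{t-1}|$ are at most $d_{t+1}/C$. Since $d_{t+1}\ge d_t$,

$$\frac{(-G_{t+1})_+}{d_{t+1}}\le\frac{(-G_t)_+}{d_t}+\frac3C.\qquad\square$$

Although $u_t$ can become very large, it can only do so gradually. The next lemma shows that $z_t$ has stopped moving by then. Put

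$$K(x,x')=x\ln(x/x')-x+x',\qquad Z_t=z_t+\theta,\qquad K_t=K(Z_t,Z_{t-1}).$$

We use three consequences of (8). First, $\xi_t$ has the sign of $z_t-z_{t-1}$, and $\ln(Z_t/Z_{t-1})$ lies between $0$ and $\xi_t$. Second, $Z_t$ and $M_t$ lie in $[\theta,\theta e^L]$, so any sum of consecutive $\xi_t$ has absolute value at most $2L$. Third, the slopes of $\psi$ lie in $[-2,2]$, so

$$z_t>0\ \Rightarrow\ \xi_t\le\eta(\kappa u_t+3),\qquad z_t<\nu\ \Rightarrow\ \xi_t\ge\eta(\kappa u_t-3). \tag{10}$$

**Lemma 3** If $z_t\ne z_{t-1}$, then $\eta u_t\le1/2$. For every $t$,

$$|z_t-z_{t-1}|\le2M_{t-1},\qquad\frac{u_t(z_t-z_{t-1})^2}{CM_{t-1}}\le\frac{K_t}\eta. \tag{11}$$

*Proof* Suppose that $\eta u_t>1/2$. By Lemma 2, every $t'$ with $\max(1,t-C)\le t'\le t$ satisfies

$$u_{t'}\ge e^{-3}u_t>\frac1{41\eta}>70.$$

Since $u_1\le2e^{1/C}<3$, we must have $t-C>1$. By (7), $\eta(u_{t'}-3)>1/50$ at all these steps.

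Let $\kappa=+1$. By (10), each of these steps has $z_{t'}=\nu$ or $\xi_{t'}>1/50$. In either case $z_{t'}\ge z_{t'-1}$. The second alternative cannot hold at all of the steps $t-C,\dots,t-1$, because $C/50>2L$. Hence $z_{t-1}=z_t=\nu$. If $\kappa=-1$, each step has $z_{t'}=0$ or $\xi_{t'}<-1/50$, and the same argument gives $z_{t-1}=z_t=0$. This proves the first claim.

For (11) we may assume that $z_t\ne z_{t-1}$. If $z_t$ increases, then $z_t>0$, and if it decreases, then $z_t<\nu$. Thus (10) gives $|\xi_t|\le1/2+3\eta\le1$. It follows that $Z_t\le eZ_{t-1}\le eM_{t-1}$, which yields the first inequality. By Taylor's theorem,

$$K_t\ge\frac{(Z_t-Z_{t-1})^2}{2\max(Z_t,Z_{t-1})}\ge\frac{(z_t-z_{t-1})^2}{2eM_{t-1}}.$$

The second inequality follows from $u_t\le1/(2\eta)$ and $C\ge e$. □

We next estimate the two halves of an iteration. The terms $K_t$ occur in both estimates and will cancel.

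**Lemma 4** We have

$$\sum_{t=1}^T\langle g_t,h_t-h^\circ\rangle\le CL\Big(\langle|g_0|,h^\circ-\epsilon\mathbf 1\rangle+\sum_{a,\kappa}M_Tu_a^\circ\Big)+\frac1\eta\sum_{a,\kappa}\sum_{t=1}^TK_t.$$

*Proof* Let $\rho(x)=K(x,\epsilon)=\int_\epsilon^x\ln(v/\epsilon)\,dv$. On $[\epsilon,U]$ we have $0\le\rho(x)\le L(x-\epsilon)$. Put $\Phi_0=0$ and

$$\Phi_t(h)=\langle g_1+\dots+g_t,h\rangle+\sum_kd_{t,k}\,\rho(h_k).$$

By (9), $h_t$ minimizes $\Phi_t(h)-\langle g_t-g_{t-1},h\rangle$ over $\mathcal B$. Put $w=(g_t-g_{t-1})/d_t$. The optimality condition for $h_t$ gives, for all $h\in\mathcal B$,

$$\Phi_t(h)-\Phi_t(h_t)\ge\sum_kd_{t,k}\big(w_k(h_k-h_{t,k})+K(h_k,h_{t,k})\big)\ge-\sum_kd_{t,k}h_{t,k}(e^{-w_k}-1+w_k).$$

The last step minimizes each term over $h_k>0$.

By (11), $|w_k|\le1$, so $e^{-w_k}-1+w_k\le w_k^2$. The Cauchy–Schwarz inequality and the definition of $d_t$ give

$$d_{t,k}w_k^2\le\sum_{a,\kappa}A_{a,k}\frac{(z_t-z_{t-1})^2}{CM_{t-1}}.$$

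Multiplying by $h_{t,k}$, summing over $k$ and using (11), we obtain

$$\min_{\mathcal B}\Phi_t\ge\Phi_t(h_t)-\frac1\eta\sum_{a,\kappa}K_t.$$

Since $d_t$ is nondecreasing and $\rho\ge0$, we also have $\Phi_t(h_t)\ge\min_{\mathcal B}\Phi_{t-1}+\langle g_t,h_t\rangle$. Summing over $t$ yields

$$\Phi_T(h^\circ)\ge\sum_t\langle g_t,h_t\rangle-\frac1\eta\sum_{a,\kappa}\sum_tK_t.$$

The claim follows from $\sum_kd_{T,k}\rho(h_k^\circ)\le L\langle d_T,h^\circ-\epsilon\mathbf 1\rangle$ and $M_{T-1}\le M_T$. □

**Lemma 5** For every pair, with $\bar u_a=\langle A_a,\bar h\rangle$,

$$\frac1T\sum_t\kappa z_tu_t\ge\max_{0\le z\le\nu}\big(\kappa z\bar u_a-\psi(z)\big)+\psi(\bar z)-\lambda(\bar z+\theta)+\frac1{\eta T}\Big(M_T-\theta+\sum_tK_t\Big).$$

If $\kappa=-1$, then also

$$M_T-\theta\le3\eta T(\bar z+\theta). \tag{12}$$

*Proof* Fix $z\in[0,\nu]$. The subgradient inequality given by (8) is

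$$\kappa z_tu_t\ge\kappa zu_t-\psi(z)+\psi(z_t)+\lambda(z-z_t)-\xi_t(z-z_t)/\eta. \tag{13}$$

We have $Z_t\ln(Z_t/Z_{t-1})=K_t+Z_t-Z_{t-1}$. Whenever $M_t\ne M_{t-1}$ we have $Z_t=M_t$, so

$$Z_t\ln(M_t/M_{t-1})=M_t\ln(M_t/M_{t-1})\ge M_t-M_{t-1}.$$

Since $Z_T\ge Z_0$, it follows that

$$\sum_t\xi_t(z-z_t)=(z+\theta)\sum_t\xi_t-\sum_tZ_t\xi_t\le2L(z+\theta)-\sum_tK_t-(M_T-\theta).$$

Now average (13) over $t$, use the convexity of $\psi$, and recall that $\lambda=2L/(\eta T)$. The terms $\lambda z$ cancel, which proves the first claim.

If $\kappa=-1$ and $z_t>z_{t-1}$, then (10) gives $\xi_t\le3\eta$. Hence

$$z_t-z_{t-1}\le Z_t\ln(Z_t/Z_{t-1})\le3\eta Z_t.$$

Summing over the increasing steps proves (12). □

To measure the quality of the slope estimates, define

$$\Delta_a(y)=f_a(u_a^\circ)+f_a^*(y)-yu_a^\circ\ge0\qquad(0\le y\le\mu_a),$$

$$\omega_a=f_a((1+s)u_a^\circ)+f_a((1-s)u_a^\circ)-2f_a(u_a^\circ)\ge0.$$

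For a vector of estimates write $\Delta(y)=\sum_a\Delta_a(y_a)$. Put $\omega=\sum_a\omega_a$ and $E=\hat F(h^\circ)-\hat F^*$. By (4),

$$\hat F_s(h^\circ)-\hat F^*=E+\omega/2. \tag{14}$$

**Lemma 6** For all $y',y''\in[0,\mu_a]$,

$$s(1+u_a^\circ)|y'-y''|\le3\big(\Delta_a(y')+\Delta_a(y'')+\omega_a\big). \tag{15}$$

Moreover, if $y$ is the vector of estimates at the start of the phase, then

$$s\,\langle|g_0|,h^\circ-\epsilon\mathbf 1\rangle\le3\big(\Delta(y)+E+\omega\big). \tag{16}$$

*Proof* Assume $y'\ge y''$ and write $u=u_a^\circ$. The definition of the conjugate gives

$$f_a((1+s)u)\ge f_a(u)-\Delta_a(y')+suy',\qquad f_a((1-s)u)\ge f_a(u)-\Delta_a(y'')-suy''.$$

Adding these, we get $su(y'-y'')\le\Delta_a(y')+\Delta_a(y'')+\omega_a$. This proves (15) when $u\ge1/2$. When $u<1/2$, we have $f_a(u)=0$ and $f_a^*(y')\ge y'$. Then $\Delta_a(y')\ge y'/2$, and (15) follows again.

Let $\hat h$ minimize $\hat F$ over $h\ge\epsilon\mathbf 1$. There are $y_a^*\in\partial f_a(\langle A_a,\hat h\rangle)$ such that $g^*=c+\sum_ay_a^*A_a$ satisfies $g^*\ge0$ and $\langle g^*,\hat h-\epsilon\mathbf 1\rangle=0$. Substituting into (4) gives

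$$E=\Delta(y^*)+\langle g^*,h^\circ-\epsilon\mathbf 1\rangle.$$

Since $|g_0|\le g^*+\sum_a|y_a-y_a^*|A_a$, we have

$$\langle|g_0|,h^\circ-\epsilon\mathbf 1\rangle\le\langle g^*,h^\circ-\epsilon\mathbf 1\rangle+\sum_au_a^\circ|y_a-y_a^*|.$$

Applying (15) to the last sum proves (16). □

**Lemma 7** If the phase starts with $y$ and ends with $y^{\rm new}$, then

$$\hat F(\bar h)-\hat F^*+\tfrac58\Delta(y^{\rm new})\le\tfrac5{32}\Delta(y)+\tfrac32\big(\hat F_s(h^\circ)-\hat F^*\big)+\tfrac38\delta.$$

*Proof* By the definition of $g_t$,

$$\frac1T\sum_t\langle g_t,h_t-h^\circ\rangle=\langle g_0,\bar h-h^\circ\rangle+\sum_{a,\kappa}\Big(\frac1T\sum_t\kappa z_tu_t-\kappa\bar zu_a^\circ\Big).$$

We insert Lemmas 4 and 5. The terms $K_t$ cancel, leaving

$$\langle g_0,\bar h-h^\circ\rangle+\sum_{a,\kappa}\Big(\max_z\big(\kappa z\bar u_a-\psi(z)\big)+\psi(\bar z)-\kappa\bar zu_a^\circ\Big)\le R_1+R_2+R_3+R_4, \tag{17}$$

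where

$$R_1=\lambda\sum_{a,\kappa}\bar z,\qquad R_2=\frac1T\sum_{a,\kappa}(M_T-\theta)\Big(CLu_a^\circ-\frac1\eta\Big),$$

$$R_3=\frac{CL}T\langle|g_0|,h^\circ-\epsilon\mathbf 1\rangle,\qquad R_4=\theta\sum_{a,\kappa}\Big(\lambda+\frac{CL}Tu_a^\circ\Big).$$

We first consider the left side. Put $y_a^\pm=y_a\pm\bar z^{a,\pm1}$ and

$$N_a=\Delta_a(y_a^+)+\Delta_a(y_a^-)-\Delta_a(y_a),\qquad N=\sum_aN_a.$$

Both $y_a$ and $y_a^{\rm new}$ lie in $[y_a^-,y_a^+]$, and their sum is $y_a^-+y_a^+$. The convexity of $\Delta_a$ therefore gives $N_a\ge\Delta_a(y_a^{\rm new})\ge0$.

For fixed $a$, the two maxima in (17) are nonnegative, and the larger one equals $f_a(\bar u_a)-y_a\bar u_a+f_a^*(y_a)$. Also,

$$\psi(\bar z)-\kappa\bar zu_a^\circ=\Delta_a(y_a+\kappa\bar z)-\Delta_a(y_a).$$

Using $g_0=c+\sum_ay_aA_a$ and (4), we find that the left side of (17) is at least $\hat F(\bar h)-\hat F(h^\circ)+N$.

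We next bound the right side. Since $R_1=\lambda\sum_a(y_a^+-y_a^-)$, inequalities (7), (15) and (16) give

$$R_1\le\tfrac18\big(N+\Delta(y)+\omega\big),\qquad R_3\le\tfrac1{384}\big(\Delta(y)+E+\omega\big).$$

Since $1/\eta=24CL$, a term of $R_2$ can be positive only if $u_a^\circ>24$. In that case the slopes of $\Delta_a$ are at most $2-u_a^\circ\le-u_a^\circ/2$. As $\Delta_a\ge0$, this implies

$$u_a^\circ(\mu_a-y_a)\le2\Delta_a(y_a),\qquad u_a^\circ\bar z^{a,-1}\le2\big(\Delta_a(y_a^-)-\Delta_a(y_a)\big)\le2N_a.$$

For $\kappa=+1$ we use $M_T-\theta\le\mu_a-y_a$ and (7). For $\kappa=-1$ we use (12) and $3\eta CL=1/8$. The result is

$$R_2\le\tfrac1{576}\Delta(y)+\tfrac14N+\tfrac\theta8\sum_au_a^\circ.$$

Finally,

$$R_4+\tfrac\theta8\sum_au_a^\circ\le\theta\sum_a(1+u_a^\circ)\le3\theta|J|U/\epsilon=\tfrac38\delta.$$

Collecting these bounds and adding $E$ to both sides, we get

$$\hat F(\bar h)-\hat F^*+\tfrac58N\le\big(\tfrac18+\tfrac1{384}+\tfrac1{576}\big)\Delta(y)+\big(1+\tfrac1{384}\big)E+\big(\tfrac18+\tfrac1{384}\big)\omega+\tfrac38\delta.$$

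The lemma follows from $N\ge\Delta(y^{\rm new})$ and (14). □

*Proof of Theorem 1* Let $\Pi_l$ be the left side of Lemma 7 in phase $l$, and let $\Pi_0=\frac58\Delta(0)$. Since $\hat F(\bar h)\ge\hat F^*$ in every phase,

$$\Pi_l\le\tfrac14\Pi_{l-1}+\tfrac32\big(\hat F_s(h^\circ)-\hat F^*\big)+\tfrac38\delta.$$

We have $\Delta(0)=\sum_af_a(u_a^\circ)\le2\mu U/\epsilon$ and $4^{-L}\mu\le\theta$. Hence $4^{-L}\Pi_0\le\delta/4$, and the output satisfies

$$\hat F(\bar h)-\hat F^*\le\Pi_L\le2\big(\hat F_s(h^\circ)-\hat F^*\big)+\delta.$$

By Lemma 1,

$$F(\bar h)\le2\hat F_s(h^\circ)-\hat F^*+\delta\le2F_\sigma(h^\circ)-F^*+\delta.$$

The algorithm does not depend on $h^\circ$, so (6) follows.

The number of iterations is $LT=O(L^4/\sigma)$. Each $A_a$ is a multiple of a row of $W$. Thus all inputs $u_t$ come from one product with $W$, and $d_t$ and $g_t$ each need one product with $W^T$.

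There are $O(m\Lambda)$ pairs, and each $\psi$ has $O(1/\sigma)$ linear pieces. Binary search locates the piece or breakpoint at which (8) holds, and on a piece the solution is explicit. Finally, the grid has $O(\Lambda/\sigma)$ points. □

## 4 Application of Theorem 1 to Error Functions for NMF

Explicit rates follow from an inequality in one variable.

**Definition 2 (Order of a Loss)** A convex loss $\varphi\ge0$ has order $p>0$, with constant $c_0>0$ and scale $S\ge0$, if

$$\varphi((1+\sigma)u)+\varphi((1-\sigma)u)-2\varphi(u)\le c_0\sigma^p(\varphi(u)+S)\qquad(u>0,\ 0<\sigma\le\tfrac12).$$

**Theorem 2** Suppose that Assumptions 1 and 2 hold, and that each $\varphi_i$ has order $p$ with constant $c_0$ and scale $S_i$. Let $S=\sum_iS_i>0$ and $\tau\in(0,1)$. With $\delta=\tau S/2$ and a suitable $\sigma$, Algorithm 1 returns $\bar h$ with

$$F(\bar h)-F^*\le\tau(F^*+S)$$

in $O(\Lambda^4\tau^{-1/p})$ iterations. The implied constant depends only on $c_0$ and $p$.

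*Proof* Take $\sigma=\min\{1/2,(\tau/(2c_0))^{1/p}\}$, and apply (6) with an optimal $h^\circ$. □

Table 1 lists examples for a data entry $x$. The first six rows are error functions from [19, Table 1], with the same parametrization. Each is determined by its second derivative and the conditions $\varphi(x)=\varphi'(x)=0$. For $x=0$ the loss is the limit as $x\to0^+$. Dual I-divergence and $\alpha<0$ require $x>0$.

**Table 1** Orders and scales of convex losses.

| Error function | Definition | Order | Scale |
|---|---|---|---|
| Euclidean distance | $\varphi''=2$ | 2 | $x^2$ |
| I-divergence | $\varphi''=xu^{-2}$ | 2 | $x$ |
| Dual I-divergence | $\varphi''=u^{-1}$ | 2 | $x$ |
| $\alpha$-divergence, $\alpha\ne0,1$ | $\varphi''=x^\alpha u^{-\alpha-1}$ | 2 | $x$ |
| $\beta$-divergence, $0<\beta\le1$ | $\varphi''=\beta u^{\beta-1}+(1-\beta)xu^{\beta-2}$ | 2 | $x^{1+\beta}$ |
| Log-Quad cost | $\varphi''=2+xu^{-2}$ | 2 | $x^2+x$ |
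| Power error, $1\le p\le2$ | $\varphi=\lvert u-x\rvert^p$ | $p$ | $x^p$ |

**Lemma 8** The losses in Table 1 have the stated orders and scales. The constant $c_0$ is absolute, except that it depends on $\alpha$ for $\alpha$-divergence.

*Proof* Consider the first six rows with $x>0$. The second derivative is a nonnegative combination of powers of $u$. Hence there is a constant $B$, depending at most on $\alpha$, such that

$$B^{-1}\varphi''(u)\le\varphi''(v)\le B\varphi''(u)\qquad(u/2\le v\le2u).$$

The second difference is therefore at most $B\sigma^2u^2\varphi''(u)$.

If $x/2\le u\le2x$, then $u^2\varphi''(u)\le4Bx^2\varphi''(x)$, and $x^2\varphi''(x)$ is at most twice the stated scale. Otherwise, restrict the integral

$$\varphi(u)=\int_x^u(u-v)\varphi''(v)\,dv$$

to $[u/2,u]$ if $u>2x$, or to $[u,2u]$ if $u<x/2$. This gives $u^2\varphi''(u)\le8B\varphi(u)$. The case $x=0$ follows by taking limits.

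For the power error, the inequality $|v+w|^p+|v-w|^p\le2|v|^p+2|w|^p$ bounds the second difference by $2\sigma^pu^p$. Finally, $u^p\le2(|u-x|^p+x^p)$. □

Each loss in Table 1 is nondecreasing to the right of its data entry. For such losses Assumption 2 holds whenever

$$U\ge\max\big\{\epsilon,\ \max_{W_{ik}>0}x_i/W_{ik}\big\}. \tag{18}$$

Indeed, lowering a coordinate $h_k>U$ to $U$ keeps every affected entry $(Wh)_i$ at least $x_i$, so it does not increase $F$.

The freedom to choose $h^\circ$ in (6) also covers constraints. Suppose that each loss is $(u-x_i)_+$ or $(x_i-u)_+$, and that for some $h^\circ\in\mathcal B$ both $(1\pm\sigma)h^\circ$ satisfy the corresponding packing and covering inequalities. Then $F_\sigma(h^\circ)=F^*=0$, and the output has total violation at most $\delta$.

We now let both factors vary.

**Theorem 3** In (2), suppose that each $\varphi_{ij}$ is convex, is nondecreasing to the right of $X_{ij}$, and has order $p$ with constant $c_0$ and scale $S_{ij}$. Suppose that $S=\sum_{ij}S_{ij}>0$. Let $U\ge\max\{\epsilon,\max_{ij}X_{ij}/\epsilon\}$, and let $(W^{(0)},H^{(0)})$ have entries in $[\epsilon,U]$. Put $S_0=D(W^{(0)},H^{(0)})+S$.

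For every $\tau\in(0,1)$, one can find a feasible pair $(W,H)$ with

$$D(W,H)\le\min\Big\{\min_{W'\ge\epsilon\mathbf 1}D(W',H),\ \min_{H'\ge\epsilon\mathbf 1}D(W,H')\Big\}+\tau S_0 \tag{19}$$

using $O(\Lambda_0^4\,\tau^{-1-1/p})$ iterations of Algorithm 1. Here

$$\Lambda_0=\ln\left(\frac{2mnU}{\epsilon}\Big(1+\frac{4V_0}{\tau S}\Big)\right),$$

and $V_0$ is the sum over $i,j$ of the maximum minus the minimum of $\varphi_{ij}$ on $[r\epsilon^2/4,\,4rU^2]$. The implied constant depends only on $c_0$ and $p$.

*Proof* At the current pair, apply Theorem 2 with accuracy $\tau/2$ to each factor separately. If either result lowers $D$ by more than $\tau S_0/2$, accept one such result and repeat. Otherwise stop.

All entries stay in $[\epsilon,U]$, so (18) holds and $\Lambda\le\Lambda_0$ in every call. Since $D\ge0$, there are at most $2/\tau+1$ rounds. In the last round, each result is within $\tau S_0/2$ of the optimum for its factor and improves the current value by at most $\tau S_0/2$. This proves (19). □

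For differentiable convex losses, (19) with $\tau=0$ is equivalent to stationarity in the sense of [19]. Theorem 3 thus bounds the work needed to reach approximate stationarity, measured by function values, with only polylogarithmic dependence on the dimensions and on $U/\epsilon$.

## 5 Lower Bounds for Local and Classical Update Rules

Form a bipartite graph on the rows and columns of $W$, joining row $i$ to column $k$ when $W_{ik}>0$. We call a deterministic algorithm *$t$-local* if its $k$-th output depends only on parameters fixed in advance and on the entries and losses of the rows within distance $2t$ of column $k$.

For separable error functions, $t$ iterations of a classical rule are $t$-local, with or without extrapolation by fixed coefficients. So is Algorithm 1 with $t=LT$, when $L$ is fixed in advance. The following argument is of a kind that is standard in distributed computing; see, for example, [13].

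**Theorem 4** Let $\varphi$ be convex with $\varphi\ge\varphi(1)=0$. For every $t$-local algorithm that returns feasible points, there is an instance of (3) with the following properties. It has $m=r=t+1$, $\epsilon=1/2$, $U=3/2$, all losses equal to $\varphi$, and an optimal solution with $Wh^*=\mathbf 1$. The output $h$ satisfies

$$F(h)-F^*\ge m\,\min\Big\{\varphi\Big(1+\frac1{8m}\Big),\ \varphi\Big(1-\frac1{8m}\Big)\Big\}.$$

*Proof* For $\gamma\in\{1/2,3/2\}$, define $W$ by

$$(Wh)_1=h_1/\gamma,\qquad (Wh)_k=(h_{k-1}+h_k)/2\quad(2\le k\le m).$$

The vector $h^*=(\gamma,2-\gamma,\gamma,\dots)$ satisfies $Wh^*=\mathbf 1$, so $F^*=0$.

The two instances differ only in row 1, which is at distance $2t+1$ from column $m$. Thus $h_m$ is the same for both, and for one of them $|h_m-h_m^*|\ge1/2$. For that instance put $u=Wh$ and $v=h-h^*$. Then

$$\tfrac12\le|v_m|\le|v_1|+\sum_{k=2}^m|v_{k-1}+v_k|\le2\sum_i|u_i-1|.$$

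Hence $\sum_i(u_i-1)_+\ge1/8$ or $\sum_i(1-u_i)_+\ge1/8$. In the first case, Jensen's inequality gives

$$F(h)\ge\sum_i\varphi\big(1+(u_i-1)_+\big)\ge m\,\varphi\big(1+\tfrac1{8m}\big).$$

The second case is symmetric. □

On these instances the right side of (1) is $m(\varphi(1+\sigma)+\varphi(1-\sigma))+\delta$. For each loss in Table 1 with $x=1$, the lower bound is at least a constant times $t^{-p}(F^*+S)$. The exponent $1/p$ in Theorem 2 is therefore optimal among local algorithms for each of these losses. The example uses a sparse matrix and places no restriction on nonlocal algorithms.

The classical rules fall short of this rate even on positive $2\times2$ matrices.

**Theorem 5** Fix one of the first six error functions in Table 1, and consider its modified multiplicative update rule from [19] with $\epsilon\le1/4$. There is $c'>0$ with the following property. For every $t\ge1$ there is a matrix $W\in[1/4,3/4]^{2\times2}$ such that, for $x=(1,1)$ and $h^{(0)}=(3/2,1/2)$, the iterates with $W$ fixed satisfy

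$$F(h^{(t)})-F^*\ge c'/t.$$

*Proof* For $0\le\zeta\le1/2$, let

$$W=\frac12\begin{pmatrix}1+\zeta&1-\zeta\\1-\zeta&1+\zeta\end{pmatrix}.$$

Then $F^*=0$ and $F(h^{(0)})\le c_1\zeta^2$. Here and below, the positive constants depend only on the error function.

The auxiliary functions in [19, Table 2] are separable in $h$. Their second derivatives are positive and jointly continuous in $(\zeta,h,\tilde h)$. By compactness, these derivatives are at least some $c_2$ when $h,\tilde h\in[1/4,2]^2$.

Suppose that $\|h^{(l)}-h^{(0)}\|\le1/8$. Along the segment from $h^{(l)}$ to $h^{(l+1)}$, the function $Q(\cdot\mid h^{(l)})$ is nonincreasing. It is $c_2$-strongly convex within distance $1/8$ of the starting point. Hence

$$F(h^{(l)})-F(h^{(l+1)})\ge\tfrac{c_2}2\min\big\{\|h^{(l+1)}-h^{(l)}\|,\tfrac18\big\}^2.$$

Choose $\zeta^2=c_3/t$, where $c_3\le1/4$ and $2c_1c_3/c_2<1/64$. The total decrease of $F$ is at most $c_1\zeta^2$. So, while the iterates stay within $1/8$ of $h^{(0)}$, every step is shorter than $1/8$, and the squared step lengths sum to less than $1/(64t)$. Induction and the Cauchy–Schwarz inequality give $\|h^{(l)}-h^{(0)}\|\le1/8$ for all $l\le t$.

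The two entries of $Wh^{(t)}$ therefore differ by $\zeta(h_1^{(t)}-h_2^{(t)})\ge3\zeta/4$. One of them differs from 1 by at least $3\zeta/8$. Since $\varphi''(1)>0$, we conclude that $F(h^{(t)})\ge c_4\zeta^2=c_3c_4/t$. □

## 6 Conclusions

We have shown that one rule of multiplicative type handles every entrywise convex error function when one factor is fixed. Given a positive lower bound on the variables and an upper bound on an optimal solution, its error after $\tilde O(1/\sigma)$ iterations is controlled by the effect of rescaling that solution by $1\pm\sigma$. For the losses in Table 1 the resulting exponents are optimal among deterministic local rules. For the six smooth families they improve on the classical rules by a factor of $t$, up to logarithms.

Several questions remain. The theorem does not cover losses that are nonconvex in the fitted value, such as Itakura–Saito divergence, or the nonseparable error functions of [19]. When both factors vary, it gives near-optimality in each factor separately, and we do not know whether the exponent in Theorem 3 is best possible. It would also be useful to find a version with smaller constants and to compare it numerically with existing algorithms.
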